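# Diagonals of Schur–Horn Orbitopes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A diagonal of a compact convex set is a section through its relative interior that creates no new extreme points. We determine, up to affine isomorphism, which convex bodies are diagonals of some Schur–Horn orbitope, the convex hull of the real symmetric matrices with a given spectrum (the size and the spectrum being unrestricted). A body occurs if and only if its extreme points form a real algebraic subset of an ellipsoid, and it can be defined by a linear matrix inequality whose rank is locally constant on the complex Zariski closure of that subset. In particular, the polytopes that occur are exactly those inscribed in an ellipsoid, although a generic quadrilateral cannot be obtained from commuting matrices.

## 1. INTRODUCTION

Cutting a convex set with an affine subspace usually creates new extreme points. The diagonal matrices provide a striking exception. Write $\mathscr S(n)$ for the real symmetric $n\times n$ matrices, and $\lambda(X)$ for the vector of eigenvalues of $X$ in nonincreasing order. If $C\subset\mathbf R^n$ is compact, convex, and permutation-invariant, then $\lambda^{-1}(C)$ is convex, and Lewis [10] showed how its exposed faces arise from those of $C$. He remarked that the diagonal matrices in $\lambda^{-1}(C)$ form a *diagonal* in the sense of Fiedler and Pták [4]: this section passes through the relative interior, and each of its extreme points is already extreme in $\lambda^{-1}(C)$. This paper asks what the other diagonals look like.

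We consider the matrix sets generated by a single spectrum. For a nonincreasing vector $a$ in $\mathbf R^n$, the *Schur–Horn orbitope* [15, 14] is
$$\mathscr K_a=\operatorname{conv}\mathscr O_a,\qquad\text{where }\ \mathscr O_a=\{X\in\mathscr S(n)\mid\lambda(X)=a\}.$$
It equals $\lambda^{-1}(C)$ when $C$ is the permutahedron generated by $a$. An affine subspace $\mathscr L$ meeting $\operatorname{ri}\mathscr K_a$ cuts out a diagonal exactly when
$$\mathscr L\cap\mathscr K_a=\operatorname{conv}(\mathscr L\cap\mathscr O_a).$$
In the language of optimization, the constraint $\lambda(X)=a$ can then be relaxed on $\mathscr L$ to a convex majorization constraint, without changing the optimal value of any linear objective.

One spectrum is well understood. When $a=(1,0,\dots,0)$, the diagonals are bases of those sections of the semidefinite cone that are generated by matrices of rank one. Chordal sparsity patterns give examples [1]. Hildebrand [7] studied such cones systematically, and Blekherman, Sinn, and Velasco [2] classified them in terms of projective varieties of regularity two. For other spectra, examples come from sections of the cube [18] and from group symmetry, as in the equivariant matrix inequalities of [15, 9].

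Our main result (Theorem 5.1) treats all spectra together. A convex body $K$ is affinely isomorphic to a diagonal of some $\mathscr K_a$ if and only if

* its set $Z$ of extreme points is a real algebraic subset of an ellipsoid, and
* $K=\{x\mid M(x)\succeq0\}$ for an affine symmetric matrix function $M$ whose rank is locally constant on the complex Zariski closure of $Z$.

No symmetry of $K$ is needed, and the nonzero eigenvalues of $M$ may vary along $Z$. For a polytope, the conditions say simply that the vertices lie on an ellipsoid. The complex points matter: the convex hull of two disjoint circles on a sphere occurs only if the circles are parallel. Section 6 discusses these and other examples.

The difficulty lies in sufficiency. We must enlarge $M$ to an *affine* matrix function that is semidefinite, with exactly the same spectrum, at every point of $Z$. Section 3 constructs a polynomial enlargement, and Section 4 supplies the tools for reducing its degree to one. Two of these tools are borrowed from quantum computation: the clock construction of Feynman and Kitaev [3, 8], and the product of two reflections used by Szegedy [19] and by Low and Chuang [11]. The step that keeps the inequality $M(x)\succeq0$ intact during the reduction is the corner lemma 4.6.

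Our construction chooses both $n$ and $a$, and $n$ is large. We do not classify the diagonals of a prescribed orbitope.

## 2. DIAGONALS AND PENCILS

Throughout, $K$ is a convex body in $\mathbf R^d$ (a compact convex set with nonempty interior), $d\geqslant1$, and $Z$ is its set of extreme points. An *ellipsoid* is the image of the unit sphere $\mathbf S\subset\mathbf R^d$ under an invertible affine map. For compact sets, the notion of a diagonal recalled in [10, Section 5] takes the following form.

DEFINITION 2.1. A *diagonal* of a compact convex set $\mathscr K$ is a set $\mathscr L\cap\mathscr K$, where $\mathscr L$ is an affine subspace meeting $\operatorname{ri}\mathscr K$, all of whose extreme points are extreme in $\mathscr K$.

We use some standard facts about orbitopes (see [15]). The set of extreme points of $\mathscr K_a$ is $\mathscr O_a$. A matrix $X$ lies in $\mathscr K_a$ if and only if $\operatorname{tr}X=\sum_ia_i$ and
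$$\lambda_1(X)+\dots+\lambda_k(X)\leqslant a_1+\dots+a_k\qquad(1\leqslant k<n).\tag{2.2}$$
If these inequalities are all strict, then $X\in\operatorname{ri}\mathscr K_a$. By Ky Fan's principle, the left side of (2.2) is the maximum of $\operatorname{tr}PX$ over orthogonal projections $P$ of rank $k$. The range of a maximizing $P$ contains the eigenvectors with eigenvalue greater than $\lambda_{k+1}(X)$, and is orthogonal to those with eigenvalue less than $\lambda_k(X)$.

A *pencil* is an affine map $M$ from $\mathbf R^d$ to the Hermitian matrices of some size. It *describes* $K$ if $K=\{x\mid M(x)\succeq0\}$. A matrix function is *isospectral* on a set if its characteristic polynomial is constant there. Any pencil can be made real by identifying $\mathbf C^m$ with $\mathbf R^{2m}$, which just doubles the multiplicity of each eigenvalue.

Fix anticommuting real symmetric matrices $\gamma_1,\dots,\gamma_d$, each with trace zero and square $I$. The pencil $\gamma(x)=\sum_jx_j\gamma_j$ satisfies
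$$\gamma(x)^2=\|x\|^2I.$$
On $\mathbf S$ it is therefore orthogonal, with eigenvalues $1$ and $-1$ of equal multiplicity.

PROPOSITION 2.3 (Isospectral descriptions). *The body $K$ is affinely isomorphic to a diagonal of some Schur–Horn orbitope if and only if it is described by a pencil that is isospectral on $Z$. In this case $Z$ is a real algebraic subset of an ellipsoid.*

*Proof.* Suppose an injective real pencil $X$ maps $K$ onto a diagonal of $\mathscr K_a$. Then $K=X^{-1}(\mathscr K_a)$, the trace of $X$ is constant, and $X(Z)\subset\mathscr O_a$. The $k$th additive compound $X^{[k]}$ is symmetric, depends linearly on $X$, and has as eigenvalues the sums of $k$ eigenvalues of $X$. As in [15], it follows from (2.2) that the pencil
$$\bigoplus_{k=1}^{n-1}\left[(a_1+\dots+a_k)I-X(x)^{[k]}\right]$$
describes $K$. It is isospectral on $Z$.

Conversely, let $M$ describe $K$ and be isospectral on $Z$. We may assume $M$ is real. Since $K$ is bounded, $M$ is injective, so $\operatorname{tr}M(x)^2$ is a strictly convex quadratic function. It is constant on $Z$, and hence $Z$ lies on an ellipsoid. Any point where $M$ has the same characteristic polynomial as on $Z$ lies both in $K$ and on this ellipsoid, and so is extreme. Thus $Z$ is algebraic.

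Change coordinates so that $Z\subset\mathbf S$. By restricting to an orthogonal complement, assume that the matrices $M(v)$, for $v\in Z$, have no common null vector. Choose $\mu>0$ with $2\mu$ greater than their eigenvalues, and put
$$X(x)=M(x)\oplus\mu\,(I+\gamma(x)).$$
This pencil is injective, and has a constant nonnegative spectrum $a$ on $Z$. Hence $X(K)\subset\mathscr K_a$. On the other hand, $X(x)\in\mathscr K_a$ implies $M(x)\succeq0$. Thus $X(K)$ is a section of $\mathscr K_a$ with its extreme points in $\mathscr O_a$.

It remains to check that (2.2) is strict at $X(y)$ for $y\in\operatorname{int}K$. Otherwise some projection $P$ of rank $k$, with $0<k<n$, satisfies $\operatorname{tr}PX(y)=a_1+\dots+a_k$. The affine function $\operatorname{tr}PX(x)$ then attains its maximum over $K$ at an interior point, and so is constant. Thus $P$ is a Ky Fan maximizer for every $X(v)$ with $v\in Z$.

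Fix distinct points $v,v'\in Z$. Since $\gamma(v-v')$ is invertible, $\gamma(v)$ and $\gamma(v')$ share no eigenvector with the same eigenvalue. There are three cases.

* If $a_k=2\mu$, the range of $P$ lies in the $1$-eigenspaces of both $\gamma(v)$ and $\gamma(v')$.
* If $a_{k+1}=0$, the null space of $P$ is annihilated by all the matrices in $X(Z)$.
* Otherwise, the range of $P$ contains the $1$-eigenspace of $\gamma(v)$ and is orthogonal to the $(-1)$-eigenspace of $\gamma(v')$. The former space then lies in the $1$-eigenspace of $\gamma(v')$.

Each case gives a contradiction. ∎

Let $Z_{\mathbf C}\subset\mathbf C^d$ denote the *complex Zariski closure* of $Z$, the set of common zeros of all polynomials vanishing on $Z$. The next lemma is a version of a standard fact about matrices of constant rank.

LEMMA 2.4 (Generalized inverses). *Let a real pencil $M$ be positive semidefinite on $Z$. Its rank is locally constant on $Z_{\mathbf C}$ if and only if there is a polynomial matrix $T$ with*
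$$MTM=M\quad\text{on }Z.\tag{2.5}$$
*We may then take $T$ real, symmetric, and positive definite on $Z$.*

*Proof.* The identity (2.5) extends to $Z_{\mathbf C}$. There $TM$ is idempotent with the same rank as $M$, so this rank is the continuous function $\operatorname{tr}TM$.

Conversely, suppose $M$ has rank $r$ throughout a connected component $Y$ of $Z_{\mathbf C}$. For index sets $\alpha,\beta$ of size $r$, any matrix $M$ of rank at most $r$ satisfies
$$(\det M_{\alpha\beta})\,M=M_{\bullet\beta}\,(\operatorname{adj}M_{\alpha\beta})\,M_{\alpha\bullet}.$$
Indeed, when the minor is nonzero this says that a Schur complement vanishes, and the general case follows by continuity. By the Nullstellensatz, the $r\times r$ minors generate the unit ideal on the algebraic set $Y$. Hence $M=MT_YM$ on $Y$ for a polynomial matrix $T_Y$. The finitely many components are disjoint algebraic sets, so one polynomial matrix $T$ agrees with $T_Y$ on each $Y$. Taking real parts of its coefficients gives a real solution of (2.5).

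Finally, $T'=TMT^T+(I-TM)(I-TM)^T$ also solves (2.5), and is positive semidefinite on $Z$. If $u^TT'u=0$ at a point of $Z$, then $MT^Tu=0$ and $u=MT^Tu$, so $u=0$. ∎

## 3. A POLYNOMIAL DILATION

Put $\Gamma(x)=1\oplus\gamma(x)$ and $x_0=1$. There are unit vectors $\eta_0,\dots,\eta_d$ with
$$\eta_j^T\Gamma(x)\eta_j=x_j\qquad(0\leqslant j\leqslant d).\tag{3.1}$$
For $j\geqslant1$ we take an eigenvector of $\gamma_j$ with eigenvalue $1$: anticommutation makes the other terms vanish.

LEMMA 3.2. *For any real pencil $M$ there are a number $\epsilon>0$, a real matrix $J$ with $J^TJ=I$, and a real pencil $U$ that is orthogonal on $\mathbf S$, such that $J^TU(x)J=\epsilon M(x)$ for all $x$.*

*Proof.* Write $M(x)=\sum_{j=0}^dx_j(M_j^+-M_j^-)$ with $M_j^\pm\succeq0$. By adding the same semidefinite matrix to $M_0^+$ and $M_0^-$, arrange that $\sum_j(M_j^++M_j^-)=\epsilon^{-1}I$. Let $U$ be the direct sum of the blocks $\pm I\otimes\Gamma(x)$, one for each pair $(j,\pm)$. Let $J$ be the corresponding column of blocks $(\epsilon M_j^\pm)^{1/2}\otimes\eta_j$, and apply (3.1). ∎

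We need the following case of the matrix Positivstellensatz of Scherer and Hol [16]. When the set $Y$ is finite, it is just polynomial interpolation.

THEOREM 3.3 (Sums of squares). *Let $Y$ be a real algebraic subset of $\mathbf S$. If a real symmetric polynomial matrix $R$ is positive definite on $Y$, then $R=G^TG$ on $Y$ for some real, possibly rectangular, polynomial matrix $G$.*

The next result enlarges $M$ to an isospectral matrix. Its degree is uncontrolled, but its first block column is very simple.

PROPOSITION 3.4 (Polynomial dilation). *Suppose $Z$ is a real algebraic subset of $\mathbf S$. Let $M$ be a real $m\times m$ pencil with $0\preceq M\preceq I$ on $Z$, and with locally constant rank on $Z_{\mathbf C}$. Then there are numbers $\kappa,c>0$ and a real symmetric polynomial matrix $H_1$ such that*
$$H=\begin{pmatrix}M-\kappa M^2&cM\iota^T\\ c\,\iota M&H_1\end{pmatrix},\qquad\text{where }\ \iota=\begin{pmatrix}I_m\\0\end{pmatrix},\tag{3.5}$$
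*is positive semidefinite and isospectral on $Z$.*

*Proof.* All relations below are understood to hold on the compact set $Z$. Take $T\succ0$ from Lemma 2.4, and choose $\kappa>0$ with $T_1=T-\kappa I\succ0$. Then $MT_1M=M-\kappa M^2$. Choose $c>0$, and then $\mu>2$, so large that
$$2T_1\prec T_2\prec\mu T_1,\qquad\text{where }\ T_2=c^2I+T_1M^2T_1.$$
The matrices
$$R_1=\frac{\mu T_1-T_2}{2(\mu-2)},\qquad R_2=\frac{T_2-2T_1}{\mu(\mu-2)}$$
are positive definite, and satisfy $2R_1+\mu R_2=T_1$ and $4R_1+\mu^2R_2=T_2$. Since $R_1+R_2\preceq\frac12T_1$, we also have
$$R_0=I-M(R_1+R_2)M\succeq I-\tfrac12(M-\kappa M^2)\succ0.$$
Using Theorem 3.3, write $R_i=G_i^TG_i$, and define
$$V=\begin{pmatrix}G_0\\G_1M\\G_2M\end{pmatrix},\qquad Y=\begin{pmatrix}0\\2G_1\\\mu G_2\end{pmatrix},\qquad\Delta=0\oplus2I\oplus\mu I.$$
Then
$$V^TV=I,\qquad V^TY=MT_1,\qquad Y^TY=T_2,\qquad\Delta V=YM.$$
Put $V'=c^{-1}(Y-VMT_1)$. These identities show that $E=(V\ \ V')$ has orthonormal columns, and that
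$$\Delta V=V(M-\kappa M^2)+cV'M.\tag{3.6}$$
The usual dilation
$$\Theta=\begin{pmatrix}E&I-EE^T\\0&E^T\end{pmatrix}$$
is a polynomial matrix, orthogonal on $Z$. Hence $\Theta^T(\Delta\oplus0)\Theta$ is positive semidefinite and isospectral on $Z$. By (3.6), it has the form (3.5) there. ∎

## 4. REDUCING THE DEGREE

We shall recover $H$ from a Schur complement of a pencil. Fix an integer $N\geqslant3$, and let $D$ be the $N\times N$ tridiagonal matrix with diagonal entries $2$ and adjacent entries $-1$. Its eigenvalues $\nu_1,\dots,\nu_N$ are positive and distinct. Define
$$\sigma(z)=\sum_i\frac1{z-\nu_i},\qquad\omega(z)=\prod_i\Bigl(1-\frac z{\nu_i}\Bigr)^{-1}=\sum_i\frac{\omega_i}{z-\nu_i},\qquad s=\sum_i\frac1{\nu_i}.$$
Thus $\sigma(0)=-s$. Since $\omega(z)=O(z^{-3})$ at infinity and $\omega(0)=1$,
$$\sum_i\omega_i=0,\qquad\sum_i\nu_i\omega_i=0,\qquad\sum_i\frac{\omega_i}{\nu_i}=-1.\tag{4.1}$$

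DEFINITION 4.2. A *realization* of a matrix function $\Sigma(z,x)$ is a pair $(A,B)$, where $A$ is a pencil that is positive definite and isospectral on $\mathbf S$, and $B$ is an affine matrix function, such that
$$B(x)^*\,(zI-A(x))^{-1}B(x)=\Sigma(z,x)\qquad\text{for all }x\in\mathbf S.$$

We can add realizations, by taking the direct sum of the pencils $A$ and stacking the matrices $B$. The first construction adapts the Feynman–Kitaev clock.

LEMMA 4.3 (Chain). *Let $H$ be a real symmetric polynomial matrix of degree less than $N$. For all small $\delta>0$, the function $\sigma(z)I+\delta\omega(z)H(x)$ has a realization.*

*Proof.* Let $g_{jk}(z)$ be the entries of $(zI-D)^{-1}$. By Cramer's rule, $\omega=2\theta g_{1N}$ for a real constant $\theta$.

By (3.1), each monomial of degree less than $N$ has the form $\eta^T\Gamma(x)^{\otimes(N-1)}\eta$. Taking one block for each monomial, we obtain constant real matrices $E,F$ with
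$$\theta H(x)=E^T\bigl(I\otimes\Gamma(x)^{\otimes(N-1)}\bigr)F=E^TU_1(x)\cdots U_{N-1}(x)F.$$
Here $U_k(x)$ acts as $\Gamma(x)$ on the $k$th of the $N-1$ factors, and as the identity elsewhere. It is affine in $x$ and orthogonal on $\mathbf S$.

Let $A(x)$ be the symmetric block tridiagonal matrix with diagonal blocks $2I$ and $(k,k+1)$ block $-U_k(x)$. On $\mathbf S$ we have $A=G^T(D\otimes I)G$ for the orthogonal matrix
$$G=I\oplus U_1\oplus U_1U_2\oplus\dots\oplus(U_1\cdots U_{N-1}).$$
Let $B$ have first block $\sqrt\delta E$, last block $\sqrt\delta F$, and other blocks zero. Then $(A,B)$ realizes
$$\delta\left[g_{11}(z)E^TE+g_{NN}(z)F^TF\right]+\delta\omega(z)H(x).$$
The bracket equals $\sum_iC_i/(z-\nu_i)$ for constant symmetric matrices $C_i$. For small $\delta$, we finish by adding the constant realization with pencil $\bigoplus_i\nu_iI$ and blocks $(I-\delta C_i)^{1/2}$. ∎

For the upper left block of (3.5) we need a more careful realization, from which $M(x)$ can be read off even when $x$ is not on the sphere. We first work on the unit circle. The matrix Fejér–Riesz theorem [13] states that a trigonometric matrix polynomial of degree at most $k$, positive semidefinite on $|\zeta|=1$, equals $Q(\zeta)^*Q(\zeta)$ there for some square matrix polynomial $Q$ of degree at most $k$. We combine it with a factorization of Blaschke–Potapov type.

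LEMMA 4.4 (Circle). *Let $R_1(t),\dots,R_N(t)$ be real symmetric $2\times2$ matrix polynomials of degree at most two, positive semidefinite on $[-1,1]$. Suppose $\sum_iR_i$ is constant and $\sum_i\nu_iR_i$ is affine. Then there are constant matrices $A_0=A_0^*$, $A_1$, and $V$ such that, for $|\zeta|=1$, the matrix $A(\zeta)=A_0+\zeta A_1+\bar\zeta A_1^*$ is unitarily similar to $\Lambda=\bigoplus_i\nu_iI_2$, and*
$$V^*\varphi(A(\zeta))V=\sum_i\varphi(\nu_i)R_i(\operatorname{Re}\zeta)\tag{4.5}$$
*for every function $\varphi$ on $\{\nu_1,\dots,\nu_N\}$.*

*Proof.* Factor each $R_i(\operatorname{Re}\zeta)$ by the Fejér–Riesz theorem, and stack the factors to form $Q(\zeta)=Q_0+\zeta Q_1+\zeta^2Q_2$. On the circle, $Q^*\varphi(\Lambda)Q$ equals the right side of (4.5). By assumption, $Q^*Q$ is constant and $Q^*\Lambda Q$ has no term in $\zeta^2$. In particular,
$$Q_0^*Q_2=0\quad\text{and}\quad Q_0^*\Lambda Q_2=0.$$
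Let $P$ be the orthogonal projection onto the range of $Q_2$. Since $PQ_0=0$,
$$Q=\left[(I-P)+\zeta P\right](Q_0'+\zeta Q_1'),$$
where $Q_0'=Q_0+PQ_1$ and $Q_1'=(I-P)Q_1+Q_2$. The first factor is unitary, so the constancy of $Q^*Q$ gives $Q_0'^*Q_1'=0$. Let $P'$ be the orthogonal projection onto the range of $Q_0'$. Then $Q=\Theta V$, where $V=Q_0'+Q_1'$ is constant and
$$\Theta(\zeta)=\left[(I-P)+\zeta P\right]\left[P'+\zeta(I-P')\right]$$
is unitary.

Put $A=\Theta^*\Lambda\Theta$, so that (4.5) holds. The constant coefficient $(I-P)P'$ of $\Theta$ has its range inside that of $Q_0$. The leading coefficient $P(I-P')$ has its range inside that of $Q_2$. Since $Q_0^*\Lambda Q_2=0$, the terms of $A$ in $\zeta^{\pm2}$ vanish. ∎

LEMMA 4.6 (Corner). *Suppose $M=J^TUJ$, with $J$ and $U$ as in Lemma 3.2, and let $\kappa>0$. For all small $\delta>0$, the function*
$$\sigma(z)I+\delta\omega(z)\left[M(x)-\kappa M(x)^2\right]$$
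*has a realization $(A,B)$, with $B$ constant, for which some constant matrix $F$ satisfies*
$$F^*B=sI\quad\text{and}\quad F^*A(x)F=sI+\delta M(x)\qquad\text{for all }x\in\mathbf R^d.\tag{4.7}$$

*Proof.* Put $h(t)=t-\kappa t^2$ and $r=\kappa/s>0$. The vectors $(1)_i$, $(\nu_i^{-1})_i$, and $(\nu_i^{-2})_i$ are linearly independent, so we can choose real numbers $p_i,q_i$ with
$$\sum_i\frac{\omega_i+p_i}{\nu_i}=\sum_i\frac{\omega_i+2p_i}{\nu_i^2}=0,$$
$$\sum_i(q_i-\kappa\omega_i)=\sum_i\frac{q_i-\kappa\omega_i}{\nu_i}=\sum_i\frac{2q_i+r-\kappa\omega_i}{\nu_i^2}=0.$$
By (4.1), $\sum_ip_i/\nu_i=1$ and $\sum_iq_i/\nu_i=-\kappa$. Hence
$$\sum_i\frac{\omega_i+2p_i}{\nu_i}=1,\qquad\sum_i\frac{2q_i+r-\kappa\omega_i}{\nu_i}=-2\kappa+rs+\kappa=0.$$
Define
$$R_i(t)=\begin{pmatrix}1&0\\1/\nu_i&t/\nu_i\end{pmatrix}\begin{pmatrix}1+\delta\omega_ih(t)&\delta(p_i+q_it)\\\delta(p_i+q_it)&\delta r\end{pmatrix}\begin{pmatrix}1&1/\nu_i\\0&t/\nu_i\end{pmatrix}.$$
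The middle factor has determinant $\delta r+O(\delta^2)$, so for small $\delta$ it is positive definite on $[-1,1]$. The entries of $R_i$ are
$$\begin{aligned}(R_i)_{11}&=1+\delta\omega_ih(t),\\ \nu_i(R_i)_{12}&=1+\delta(\omega_i+p_i)t+\delta(q_i-\kappa\omega_i)t^2,\\ \nu_i^2(R_i)_{22}&=1+\delta(\omega_i+2p_i)t+\delta(2q_i+r-\kappa\omega_i)t^2.\end{aligned}$$
The identities above, together with (4.1), show that $\sum_iR_i$ is constant, with off-diagonal entry $s$. They also show that $\sum_i\nu_iR_i$ is affine, with $(2,2)$ entry $s+\delta t$.

Apply the circle lemma, and let $e$ and $f$ be the columns of $V$. With $t=\operatorname{Re}\zeta$, Equation (4.5) gives
$$e^*(zI-A(\zeta))^{-1}e=\sigma(z)+\delta\omega(z)h(t),\qquad f^*e=s,\qquad f^*A(\zeta)f=s+\delta t.\tag{4.8}$$

We now substitute for $\zeta$ the matrix $W(x)=(2JJ^T-I)U(x)$, which is affine in $x$ and orthogonal on $\mathbf S$. Its symmetric part satisfies
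$$\tfrac12(W+W^T)J=JJ^TUJ=JM.\tag{4.9}$$
Define
$$A(x)=A_0\otimes I+A_1\otimes W(x)+A_1^*\otimes W(x)^T,\qquad B=e\otimes J,\qquad F=f\otimes J.$$
For $x\in\mathbf S$, diagonalizing $W(x)$ unitarily turns $A(x)$ into a direct sum of matrices $A(\zeta)$ with $|\zeta|=1$. Hence $A(x)$ is positive definite and isospectral on $\mathbf S$. Moreover, (4.8) holds with $e\otimes I$, $f\otimes I$, and $\frac12(W+W^T)$ in place of $e$, $f$, and $t$. Compressing by $J$ and using (4.9), we obtain the required realization, and also (4.7) for $x\in\mathbf S$. Both sides of (4.7) are affine, so it holds everywhere. ∎

## 5. DIAGONALS OF ORBITOPES

We can now assemble the pieces.

THEOREM 5.1 (Diagonals). *The following properties of a convex body $K$ in $\mathbf R^d$, with set of extreme points $Z$, are equivalent:*

(i) *$K$ is affinely isomorphic to a diagonal of $\mathscr K_a$ for some $n$ and some $a\in\mathbf R^n$;*

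(ii) *$K$ is described by a pencil that is isospectral on $Z$;*

(iii) *$Z$ is a real algebraic subset of an ellipsoid, and $K$ is described by a real pencil whose rank is locally constant on $Z_{\mathbf C}$.*

*Proof.* (i) $\Leftrightarrow$ (ii): This is Proposition 2.3.

(ii) $\Rightarrow$ (iii): The assertion about $Z$ is also in Proposition 2.3. Take the pencil $M$ to be real, and choose a polynomial $\varphi$ with $\varphi(t)=1/t$ at each nonzero eigenvalue of $M$ on $Z$. Then $T=\varphi(M)$ satisfies (2.5), so Lemma 2.4 applies.

(iii) $\Rightarrow$ (ii): Change coordinates so that $Z\subset\mathbf S$, and let $M$ be the given pencil. After multiplying it by a positive constant, we have $M=J^TUJ$ as in Lemma 3.2. In particular, $0\preceq M\preceq I$ on $Z$. Let $H$ be the polynomial dilation (3.5), and fix $N\geqslant3$ greater than the degree of $H_1$. For sufficiently small $\delta>0$ we construct three realizations, with their columns partitioned as in (3.5).

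The corner lemma gives a pair $(A',B')$ and a matrix $F$. The pencil $A'$, with the matrix $(B'\ \ 0)$, realizes
$$\left[\sigma I+\delta\omega(M-\kappa M^2)\right]\oplus0.$$
The chain lemma gives a pair $(A'',B'')$. The pencil $A''$, with the matrix $(0\ \ B'')$, realizes
$$0\oplus\left[\sigma I+\delta\omega H_1\right].$$
For the off-diagonal blocks, take the constant pencil $A'''=\bigoplus_i\nu_iI$, and stack the matrices
$$B_i(x)=\begin{pmatrix}J&\delta c\,\omega_iU(x)J\iota^T\\0&(I-\delta^2c^2\omega_i^2\,\iota\iota^T)^{1/2}\end{pmatrix}.$$
On $\mathbf S$ we have
$$B_i^TB_i=I+\delta\omega_iH_0,\qquad\text{where }\ H_0=\begin{pmatrix}0&cM\iota^T\\c\,\iota M&0\end{pmatrix},$$
so this third pair realizes $\sigma I+\delta\omega H_0$.

The sum $(A,B)$ of the three pairs realizes $2\sigma I+\delta\omega H$. Consider the pencil
$$X(x)=\begin{pmatrix}2sI&B(x)^*\\B(x)&A(x)\end{pmatrix}.$$
For $x\in\mathbf S$,
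$$\det(zI-X(x))=\det(zI-A(x))\,\det\bigl([z-2s-2\sigma(z)]I-\delta\omega(z)H(x)\bigr).$$
Since $A$ and $H$ are isospectral on $Z$, so is $X$. Furthermore, on $Z$ we have $A\succ0$, with Schur complement
$$2sI-B^*A^{-1}B=2sI+2\sigma(0)I+\delta\omega(0)H=\delta H\succeq0.$$
Thus $X\succeq0$ on $Z$, and hence on $K=\operatorname{conv}Z$.

Finally, define a constant block column $\Xi$ as follows. Its block corresponding to $2sI$ is $\binom I0$, partitioned as in (3.5). Its blocks corresponding to $A'$ and $A''$ are $-F$ and $0$. Its block corresponding to the $i$th summand of $A'''$ is $-\nu_i^{-1}\binom J0$. By (4.7), for every $x\in\mathbf R^d$,
$$\Xi^*X(x)\Xi=2sI+\left[-2sI+sI+\delta M(x)\right]+\sum_i\Bigl(-\frac2{\nu_i}+\frac1{\nu_i}\Bigr)I=\delta M(x).$$
So $X(x)\succeq0$ implies $x\in K$. Hence $X$ describes $K$. ∎

The chain lemma also determines the sets $\mathscr L\cap\mathscr O_a$ when no condition is placed on their convex hulls. These are the solution sets of affine inverse eigenvalue problems, as studied in [5].

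COROLLARY 5.2 (Prescribed spectra). *A nonempty set $Y\subset\mathbf R^d$ has the form $\{x\mid\lambda(X(x))=a\}$, for some injective real pencil $X$ and some vector $a$, if and only if it is a real algebraic subset of an ellipsoid.*

*Proof.* Necessity follows by considering the characteristic polynomial and $\operatorname{tr}X(x)^2$.

For sufficiency, assume $Y=\{x\in\mathbf S\mid g(x)=0\}$ for a real polynomial $g$. Let $(A,B)$ realize $\sigma+\delta\omega g$, and put
$$X_0=\begin{pmatrix}0&B^*\\B&A\end{pmatrix}.$$
On $\mathbf S$, its characteristic polynomial is $\det(zI-A)\,[z-\sigma(z)-\delta\omega(z)g(x)]$, which determines and is determined by $g(x)$. Make $X_0$ real, and choose $\mu$ greater than its norm throughout the unit ball. The injective pencil $X=X_0\oplus\mu\gamma$ has largest eigenvalue $\mu$ exactly on $\mathbf S$. It suffices to let $a$ be its spectrum on $Y$. ∎

## 6. EXAMPLES

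The diagonal exhibited in [10] is, for an orbitope, a permutahedron. We begin by finding all the other polytopes.

COROLLARY 6.1 (Polytopes). *A full-dimensional polytope is affinely isomorphic to a diagonal of some Schur–Horn orbitope if and only if its vertices lie on an ellipsoid.*

*Proof.* The facet inequalities form a diagonal pencil describing the polytope. Since $Z_{\mathbf C}=Z$ is finite, the other conditions in Theorem 5.1(iii) are automatic. ∎

Thus the noninscribable combinatorial types discovered by Steinitz [17] never occur. On the other hand, every convex quadrilateral occurs: rescaling along one of its two diagonals makes it cyclic, by the intersecting chords theorem. Even in this case, commuting matrices are not enough.

PROPOSITION 6.2 (Commuting matrices). *Let the vertices of a convex quadrilateral satisfy*
$$\alpha v_1+(1-\alpha)v_3=\beta v_2+(1-\beta)v_4,$$
*where $\alpha$ and $\beta$ are algebraically independent over $\mathbf Q$. Then no injective pencil with commuting values is isospectral on the vertices.*

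*Proof.* Diagonalize such a pencil. Its values at the vertices have diagonals $P_jy$, for a vector $y$ and permutation matrices $P_1=I,P_2,P_3,P_4$. Let $E$ be the orthogonal complement of their common fixed space. This is a rational invariant subspace, and the component of $y$ in $E$ is nonzero, by injectivity.

The homogeneous polynomial $\Psi(t)=\det\bigl(\sum_jt_jP_j|_E\bigr)$ has rational coefficients, and vanishes at $(\alpha,-\beta,1-\alpha,\beta-1)$. By algebraic independence and homogeneity, it vanishes on the whole hyperplane $\sum_jt_j=0$. Hence some nonzero $u\in E$ satisfies
$$3u=P_2u+P_3u+P_4u.$$
The vectors $P_ju$ all have the same length as $u$, so they all equal $u$. This contradicts $u\in E$. ∎

Facets give a simple obstruction that does not depend on the choice of pencil. The null-vector argument is familiar from the study of polyhedral spectrahedra (cf. [12]).

PROPOSITION 6.3 (Facets). *Let a real pencil $M$ describe $K$ and satisfy* (2.5) *with $T$ real. Suppose an affine function $\ell$ is nonnegative on $K$ and exposes a face of dimension $d-1$. Then there are a vector $w$ and a real number $b\neq0$ with*
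$$b\,\ell=\ell^2\,w^TTw\quad\text{on }Z.$$

*Proof.* Choose $y$ in the relative interior of the face. There is a null vector $u$ of $M(y)$ for which $u^TM(x)u$ is not identically zero. Otherwise the null space of $M(y)$ would be annihilated by $M(x)$ for all $x\in K$, and hence for all $x$, which would make $y$ an interior point of $K$.

The affine function $u^TMu$ is nonnegative on $K$ and vanishes at $y$, so it vanishes on the face. By semidefiniteness, so does $Mu$. Thus $M(x)u=\ell(x)w$ for a constant vector $w$, and $b=u^Tw\neq0$. Now use $u^TMu=u^TMTMu$. ∎

A polytope is *two-level* if each affine function exposing a facet takes just two values on the vertices [6]. These polytopes are known to arise as sections of cubes [18]. With two eigenvalues, in contrast to Proposition 6.2, noncommuting matrices give no further polytopes.

COROLLARY 6.4 (Two eigenvalues). *A full-dimensional polytope is affinely isomorphic to a diagonal of some $\mathscr K_a$, where $a$ has exactly two distinct entries, if and only if it is two-level.*

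*Proof.* We may take the entries to be $1$ and $0$, so that
$$\mathscr K_a=\{X\mid0\preceq X\preceq I,\ \operatorname{tr}X=k\}.$$
If the pencil $X$ parametrizes a diagonal, then $M=X\oplus(I-X)$ describes the polytope and satisfies (2.5) with $T=I$. By Proposition 6.3, each facet function has only one nonzero value on the vertices.

Conversely, scale the facet functions $\ell_1,\dots,\ell_k$ of a two-level polytope to take the values $0$ and $1$ on the vertices. The pencil $\bigoplus_j\bigl(\ell_j\oplus(1-\ell_j)\bigr)$ then parametrizes a diagonal. ∎

The next example shows why Theorem 5.1(iii) must refer to complex points.

EXAMPLE 6.5. Let $K$ be the convex hull of two disjoint circles on the unit sphere in $\mathbf R^3$. We claim that $K$ occurs as a diagonal if and only if the circles are parallel.

Suppose they lie in the planes $x_3=\alpha$ and $x_3=\beta$, with $\alpha<\beta$. Let $r(x_3)$ be the affine function interpolating their radii. Then $K$ is described by
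$$(x_3-\alpha)\oplus(\beta-x_3)\oplus\begin{pmatrix}r(x_3)+x_1&x_2\\x_2&r(x_3)-x_1\end{pmatrix}.$$
This pencil has rank two at every complex point of both circles, so Theorem 5.1 applies.

Conversely, suppose $K$ occurs. The first circle bounds a facet, exposed by a function $\ell$ that is positive on the second circle. By Proposition 6.3, both $\ell$ and $1/\ell$ are real trigonometric polynomials on the second circle. Comparing degrees shows that $\ell$ is constant there, so the circles are parallel.

Any two disjoint circles can be made parallel by a projective transformation preserving the ball. Hence, even for nonparallel circles, $K$ is described by a pencil of constant rank on the *real* set $Z$.

We finish with a curved body whose natural description is not isospectral.

EXAMPLE 6.6. Let $\ell(x)=1+b^Tx$ on $\mathbf R^3$, where $\|b\|<\frac12$, and let $K$ be described by
$$M(x)=\begin{pmatrix}\ell+x_1&x_3\\x_3&\ell-x_1\end{pmatrix}\oplus\begin{pmatrix}\sqrt2\,\ell+x_2&x_3\\x_3&\sqrt2\,\ell-x_2\end{pmatrix}.$$
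When $b=0$, this is the intersection of two solid cylinders. Its extreme points are the points on both boundaries, and they lie on the ellipsoid $x_1^2+x_2^2+2x_3^2=3$. The general case is its image under the projective map $x\mapsto x/(1-b^Tx)$. Thus $Z$ lies on an ellipsoid, and is the real curve
$$x_1^2+x_3^2=\ell^2,\qquad x_2^2+x_3^2=2\ell^2.$$
At a complex solution of these equations, both blocks of $M$ are singular. If either block vanished, the equations would give $x=0$ and $\ell(x)=0$, which is impossible. Hence $M$ has rank two on $Z_{\mathbf C}$.

For $b\neq0$, the nonzero eigenvalues $2\ell$ and $2\sqrt2\,\ell$ vary along $Z$. Nevertheless, by Theorem 5.1, the body $K$ is affinely isomorphic to a diagonal of a Schur–Horn orbitope.
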